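# Learning Range Restricted Horn Expressions without Pairings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Khardon's theorem that range restricted Horn expressions can be learned exactly with equivalence and membership queries. The proof covers both learning from interpretations and learning from entailment, with the original hypothesis languages. As in the original theorem, the cost is polynomial in the number of symbols and clauses, and exponential in the arity and in the number of terms per clause.

Earlier proofs analyse a search through the ways of matching the objects of two examples. We show that this search can be omitted. The learner shrinks each counter example, numbers the remaining objects arbitrarily, and combines examples by set intersection. A single counting argument gives convergence in both models.

## 1 Introduction

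This paper concerns the learning of first order Horn expressions in the query model of Angluin [Ang88]. For propositional expressions the problem was solved by Angluin, Frazier and Pitt [AFP92], whose algorithm keeps a list of negative examples and refines them by intersection. Frazier and Pitt [FP93] treated the case where examples are clauses, and Arias and Balcázar [AB11] later simplified the analysis of [AFP92]. Khardon lifted the method to function free expressions [Kha99] and then, by a reduction, to *range restricted* expressions with function symbols [Kha98]. His result holds when examples are structures (*learning from interpretations*) and when they are clauses (*learning from entailment*).

The convergence argument behind [Kha98] is contained in [Kha99]. There, intersection is replaced by *pairing*: the learner tries the possible matchings between the objects of two examples, and the proof must show that a useful matching is found. Arias and Khardon [AK00, AK02] gave a direct algorithm for the entailment model, which combines matchings of terms with least general generalisations. Selman and Fern [SF11] studied a stronger teacher who supplies the matchings. We know of no earlier proof that does without them.

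Our proof rests on the following observation. Suppose each target clause has at most $k$ terms. A negative counter example can be cut down to at most $k$ objects, and it remains a counter example however these are renamed. So we name them $1,2,\ldots$ in any order. All stored examples then lie over $\{1,\ldots,k\}$, where a target with $m$ clauses has at most $mk^k$ ground instances, and ordinary intersection suffices.

We obtain the main theorem of [Kha98] (Theorem 3.6 there), its refinements concerning hypotheses and entailment (Corollaries 4.3 and 5.4), and the accompanying decidability result (Theorem 6.1). No earlier result is assumed, not even the propositional one. Several constructions are borrowed, and Section 6 gives their sources.

## 2 Preliminaries

### 2.1 The Learning Problem

Fix a known finite signature $\mathcal S=(P,F)$ of predicate and function symbols, each of arity at most $r$. Constants are function symbols of arity 0. A definite Horn clause is *range restricted* if each term of its consequent occurs in its antecedent, possibly as a subterm. The conjunctions of such clauses form the class $\mathcal H(\mathcal S)$.

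The target $T\in\mathcal H(\mathcal S)$ has $m$ clauses, each with at most $k\ge1$ distinct terms, subterms included. The learner knows neither $m$ nor $k$, and must find an expression equivalent to $T$. An *equivalence query* submits a hypothesis $H$. The answer is "yes" if $H$ is equivalent to $T$, and is a counter example otherwise.

- In learning from interpretations, a counter example is a finite interpretation satisfying exactly one of $T$ and $H$. It is *positive* if it satisfies $T$ and *negative* if not. A *membership query* asks whether a finite interpretation satisfies $T$.
- In learning from entailment, a counter example is a clause of $\mathcal H(\mathcal S)$ implied by exactly one of $T$ and $H$. A membership query asks whether $T$ implies a clause of $\mathcal H(\mathcal S)$.

Let $n\ge2$ bound the size of the counter examples, measured by the number of elements of an interpretation or the length of a clause.

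### 2.2 Facts and Rules

We use one supply of names, called *objects*, for both variables and domain elements. A *fact* is an *atom* $p(a_1,\ldots,a_s)$ with $p\in P$, or an *equation* $a=f(a_1,\ldots,a_s)$ with $f\in F$. Here the *arguments* $a_i$ and the *value* $a$ are objects. All sets of facts are finite.

The *legal* objects of a set of facts $X$ are defined inductively. Objects occurring in atoms of $X$ are legal, and so are the arguments of any equation of $X$ whose value is legal. Let $X^\circ$ consist of the facts of $X$ that mention only legal objects, and call $X$ *rooted* if $X^\circ=X$. Thus $X^\circ$ is the largest rooted subset of $X$.

**Definition 2.1 (rules)** *A rule is an implication $A\to b$, where $A$ is a rooted set of facts and $b$ is an atom whose objects all occur in $A$. As a formula, it is read with its objects universally quantified. The conjunctions of rules form the class $\mathcal H(\mathcal S,=)$.*

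Rules are exactly the weakly range restricted clauses of [Kha98]. An *instance* of a rule is its image under any mapping of objects to objects. It is again a rule, and is implied by the original.

Every range restricted clause $C$ is equivalent to a rule $\mathit{flat}(C)$. Take an object $z_t$ for each distinct term $t$ of $C$, and write $z_t$ for each argument $t$ of an atom. For each term $t=f(t_1,\ldots,t_s)$, add the equation $z_t=f(z_{t_1},\ldots,z_{t_s})$ to the antecedent. For example, $p(f(g(x)),x)\to q(g(x))$ becomes
$$(y=g(x))\wedge(z=f(y))\wedge p(z,x)\to q(y).$$
The equations say precisely that each $z_t$ has the value of $t$, which gives the equivalence. Each $z_t$ is legal because $t$ occurs in the antecedent of $C$. From now on we regard $T$ as $m$ rules with at most $k$ objects each.

### 2.3 Diagrams

A *diagram* is a set of facts that gives at most one value to each $f(a_1,\ldots,a_s)$. We identify an interpretation with the diagram of the facts true in it.

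A diagram $X$ *violates* a rule $A\to b$ if $A\subseteq X$ and $b\notin X$. For $G\in\mathcal H(\mathcal S,=)$, write $X\models G$ if $X$ violates no instance of a rule of $G$. For interpretations this is the usual notion of truth. It is unaffected by renaming the objects of $X$.

We need three constructions on a diagram $X$.

- $X-a$ is obtained by deleting all facts that mention the object $a$.
- $X^*$ is the interpretation whose domain consists of the objects of $X$ and a new object $*$. It has the facts of $X$, and every function value that $X$ leaves unspecified is $*$.
- $\mathit{cands}(X)$ is the set of rules $X^\circ\to b$, where $b\notin X$ is an atom over the objects of $X^\circ$. Note that $X$ violates all of them.

**Lemma 2.2** *Let $X$ be a diagram and let $G\in\mathcal H(\mathcal S,=)$.*

1. *If $X\models G$ then $X-a\models G$.*
2. *$X$ and $X^*$ violate the same rules. Consequently, if $X$ violates a rule implied by $G$ then $X\not\models G$.*
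3. *If $X$ violates an instance $A\to b$ of a rule of $G$, then $X^\circ\to b$ belongs to $\mathit{cands}(X)$ and is implied by $G$.*

**Proof:** (1) If $X-a$ violates $A\to b$, then $a$ does not occur in $A$, and hence not in $b$. So $b\notin X$, and $X$ violates the rule too.

(2) The object $*$ is not legal in $X^*$, since it occurs in no atom and every equation having it as an argument has value $*$. All the added facts mention $*$. Thus $X$ and $X^*$ have the same rooted subsets and the same atoms, and so violate the same rules. If $G$ implies one of these rules, then the interpretation $X^*$ is not a model of $G$, and therefore $X\not\models G$.

(3) Since $A$ is rooted, $A\subseteq X^\circ$. So the objects of $b$ occur in $X^\circ$, and $X^\circ\to b$ is a weakening of $A\to b$. ■

## 3 Learning from Interpretations

By Lemma 2.2(2), one membership query on $X^*$ tests whether a diagram $X$ satisfies $T$.

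The learner keeps a list of diagrams $S_1,S_2,\ldots$, initially empty, and a set of rules $H_i\subseteq\mathit{cands}(S_i)$ for each entry. Its hypothesis $H$ is the conjunction of all these rules. It asks equivalence queries until the answer is "yes". Given a positive counter example, it discards the rules that are false in it. Given a negative counter example $X$, it runs the following procedure.

**Insert**$(X)$:

1. For each object $a$ of $X$ in turn, if $X-a\not\models T$ then replace $X$ by $X-a$. Rename the remaining objects $1,2,\ldots$ in any order.
2. Find the least $j$ such that $S_j\not\subseteq X$ and $S_j\cap X\not\models T$, and replace $S_j$ by $S_j\cap X$. If there is no such $j$, append $X$ as a new entry $S_j$. In either case we say that $X$ is *placed at* $j$.
3. Set $H_j=\mathit{cands}(S_j)$.

The next two lemmas use only the following properties of the learner.

- **(A)** Insert is called only on diagrams $X$ with $X\models H$ and $X\not\models T$.
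- **(B)** At each call, every $H_i$ contains all the members of $\mathit{cands}(S_i)$ that $T$ implies.

Property (B) holds because a rule implied by $T$ is true in every positive counter example.

**Lemma 3.1** *After Step 1 we still have $X\models H$ and $X\not\models T$, and the objects of $X$ lie in $\{1,\ldots,k\}$.*

**Proof:** The step preserves $X\not\models T$ by construction, and $X\models H$ by Lemma 2.2(1). Consider $X$ just before the renaming. Each remaining object $a$ satisfied $X-a\models T$ at its turn, and by Lemma 2.2(1) it still does. Now $X$ violates some instance $A\to b$ of a rule of $T$, and so does $X-a$ unless $a$ occurs in $A$. Hence all remaining objects occur in $A$, which has at most $k$ objects. ■

**Lemma 3.2** *The list never has more than $mk^k$ entries.*

**Proof:** Consider the list at any time. By construction, each entry $S_j$ violates some instance $A\to b$ of a rule of $T$. By Lemma 3.1 this instance is over $\{1,\ldots,k\}$, and there are at most $mk^k$ such instances. It suffices to show that $S_j$ is the *first* entry containing $A$, since the instance then determines $j$.

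The entry $S_j$ is the intersection of the diagrams placed at $j$. So one of them, $X$, has $A\subseteq X$ and $b\notin X$. Suppose that $A\subseteq S_i$ for some $i<j$, and let $S$ be the $i$th entry at the time $X$ was placed. Entries only shrink, so $A\subseteq S$. Hence $S\cap X$ violates $A\to b$. Since Step 2 nevertheless passed over $i$, we must have $S\subseteq X$.

It follows that $b\notin S$, so $S$ violates $A\to b$. By Lemma 2.2(3) and (B), the rule $S^\circ\to b$ was in $H$ at that time. But $S^\circ\subseteq X$ and $b\notin X$, which contradicts $X\models H$. ■

There are at most $\alpha=|P|k^r+|F|k^{r+1}$ facts over $\{1,\ldots,k\}$. Each call to Insert either creates an entry or removes at least one fact from an entry. The number of calls is therefore at most
$$N=mk^k(\alpha+1).$$

**Theorem 3.3** *The class $\mathcal H(\mathcal S)$ can be learned from interpretations, with hypotheses in $\mathcal H(\mathcal S,=)$, using at most $N(\alpha+1)+1$ equivalence queries and $N(n+mk^k)$ membership queries. The running time is polynomial in $m$, $|P|+|F|$ and $(kn)^{k+r}$.*

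**Proof:** There are at most $N$ negative counter examples. Each costs at most $n+mk^k$ membership queries and introduces at most $\alpha$ rules. Each positive counter example removes at least one rule, so there are at most $N\alpha$ of these. The learner therefore receives "yes" within the stated number of queries.

As for time, $H$ has at most $mk^k\alpha$ rules, each with at most $k$ objects. A rule is evaluated on a counter example by trying at most $n^k$ assignments. Forming $X^*$ adds at most $|F|(n+1)^r$ equations, and forming $X^\circ$ is a reachability computation. ■

Writing each equation $a=f(a_1,\ldots,a_s)$ as an atom $f_p(a_1,\ldots,a_s,a)$ turns $H$ into a function free Horn expression over the flattened signature. This is the form of hypothesis used in Theorem 3.6 of [Kha98]. The statement there leaves $n$ implicit. Our factor $n^k$ is the cost of evaluating a hypothesis on a counter example, which the original algorithm must also do.

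## 4 Learning from Entailment

We use the same procedure Insert. We have to implement its tests, turn clause counter examples into diagrams, and write our rules as clauses of $\mathcal H(\mathcal S)$. The following three lemmas do this.

**Lemma 4.1** *For a diagram $X$, we have $X\not\models T$ if and only if $T$ implies some rule in $\mathit{cands}(X)$.*

**Proof:** The forward direction is Lemma 2.2(3). The converse follows from Lemma 2.2(2), since $X$ violates every rule in $\mathit{cands}(X)$. ■

The *closure* of a diagram under $G\in\mathcal H(\mathcal S,=)$ is computed by forward chaining: while the diagram violates an instance of a rule of $G$, add the consequent of that instance. Only atoms over existing objects are added. The process therefore stops, at a diagram satisfying $G$.

**Lemma 4.2** *Let $A\to b$ be a rule in which $A$ is a diagram, and let $X$ be the closure of $A$ under $G$. Then $G$ implies $A\to b$ if and only if $b\in X$.*

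**Proof:** In a model of $G$, an assignment that makes $A$ true makes each successively added atom true. So if $b\in X$, then $G$ implies the rule. If $b\notin X$, then $X$ violates the rule while $X\models G$, so by Lemma 2.2(2) $G$ does not imply it. ■

**Lemma 4.3** *Let $C$ be a range restricted clause. Let $R$ be a rule whose equations are, up to a renaming of objects, among those of $\mathit{flat}(C)$. Then $R$ can be rewritten as an equivalent range restricted clause in which no term is longer than $C$.*

**Proof:** In $\mathit{flat}(C)$ each object $z_t$ is the value of at most one equation, whose arguments stand for proper subterms of $t$. We can therefore define terms $u(a)$ recursively. Put $u(a)=f(u(a_1),\ldots,u(a_s))$ if $R$ contains the equation $a=f(a_1,\ldots,a_s)$, and let $u(a)$ be the variable $a$ otherwise. Then $u(z_t)$ has the shape of $t$ with some subterms replaced by variables.

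Delete the equations of $R$ and substitute $u(a)$ for each $a$. The result is equivalent to $R$, because the equations hold exactly when each $a$ has the value of $u(a)$. It is range restricted because each $a$ is legal, so that $u(a)$ occurs within an atom of the antecedent. ■

**Theorem 4.4** *The class $\mathcal H(\mathcal S)$ can be learned from entailment, with hypotheses in $\mathcal H(\mathcal S)$, using at most $N+1$ equivalence queries and $N(n+mk^k+1)|P|n^r$ membership queries. The running time is polynomial in $m$, $|P|+|F|$ and $(kn)^{k+r}$.*

**Proof:** Perform the tests in Insert by Lemma 4.1. After Step 3, ask a membership query for each rule of $H_j$ and discard those that $T$ does not imply. Then (B) holds, and $T\models H$ at every equivalence query.

Each counter example $C$ therefore satisfies $T\models C$ and $H\not\models C$. Write $\mathit{flat}(C)$ as $A\to b$. The set $A$ is a diagram, since each distinct term has a single object. Call Insert on the closure $X$ of $A$ under $H$. We have $X\models H$, and $b\notin X$ by Lemma 4.2. Thus $X$ violates a rule implied by $T$, and $X\not\models T$ by Lemma 2.2(2). This gives (A), so there are at most $N$ calls, as in Section 3.

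Neither closure nor Insert creates new equations, apart from renaming. So the equations of each diagram we use are, up to renaming, among those of a single flattened counter example. By Lemma 4.3, all queries and hypotheses can be submitted in $\mathcal H(\mathcal S)$.

Every diagram has at most $n$ objects, and hence at most $|P|n^r$ candidate rules. Each call queries the candidates of at most $n+mk^k+1$ diagrams. A closure takes at most $|P|n^r$ additions, each found by trying at most $n^k$ assignments for each rule of $H$. The bounds follow. ■

## 5 Decidability

The remaining result of [Kha98] is a consequence of Lemma 4.2.

**Theorem 5.1** *There is an algorithm that decides whether one expression of $\mathcal H(\mathcal S,=)$ implies another.*

**Proof:** It suffices to decide whether $G$ implies a single rule $A\to b$. While $A$ gives two different values $a,a'$ to the same $f(a_1,\ldots,a_s)$, replace $a'$ by $a$ throughout the rule. This preserves equivalence and reduces the number of objects. At the end $A$ is a diagram, and Lemma 4.2 applies. ■

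## 6 Discussion

Most of the operations above are known. The ordered list, and the choice of the first entry that intersection can refine, come from [AFP92]. The claim in the proof of Lemma 3.2 is a form of their invariant. We obtain it by tracing the missing consequent back to one counter example, which avoids an induction over the updates. Deleting objects and forming candidate rules come from [Kha99], and flattening comes from [Rou92]. Legal objects, the extra element $*$, and the three translations of Section 4 follow [Kha98], with propositional precedents in [FP93]. That a universal expression becomes propositional over a fixed finite domain is a standard observation.

The simplification lies in combining these operations without pairings. Shrinking supplies a fixed domain even though $k$ is unknown and counter examples may be arbitrarily large. An unlucky numbering can cause one target clause to occupy several entries of the list, but never more than $k^k$. The search over matchings and its analysis are thus replaced by Lemmas 3.1 and 3.2. In addition, defining satisfaction directly on diagrams removes the second signature, the functionality axioms and the separate conversion of hypotheses used in [Kha98].

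Matchings remain useful for results beyond this theorem. For learning from entailment, Arias and Khardon [AK02] handle the larger class of closed expressions and obtain bounds with the number of variables, rather than terms, in the exponent. The argument here does not give those extensions.
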